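# The Space Complexity of Graph Bandit Learning with Side-Observations and Switching Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic graph bandit, an agent walks on a constraint graph with $n$ nodes and receives side-observations along a feedback graph with independence number $\alpha$. The optimal regret over a long horizon $T$ is of order $\sqrt{\alpha T}$, and the standard algorithms attain it by keeping statistics for every node. We determine how much memory this rate requires in the worst case, assuming that both graphs are known, observation probabilities are bounded below by a constant, and $T\ge n^3$.

For every feedback graph, $\tilde O(\alpha+n/\alpha)$ bits suffice. More generally, once the memory size $M$ exceeds $\alpha$ by a polylogarithmic factor, the minimax regret is $\tilde\Theta(\sqrt{(\alpha+n/M)T})$. Our main result is that the additive $\alpha$ is necessary. Consider an Erdős–Rényi feedback graph with $\alpha=n^{a+o(1)}$, where $0<a<1$, and a polynomial horizon. With high probability, regret $n^{o(1)}\sqrt{\alpha T}$ requires $n^{\max\{a,1-a\}-o(1)}$ bits, even if movement is free. In contrast, graphs that can be partitioned into $O(\alpha)$ cliques need only $\tilde O(n/\alpha)$ bits. The lower bound holds for arbitrary randomized learners. It combines the Borodin–Cook method for time–space trade-offs with moment matching.

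## 1 Introduction

A robot that searches for the best place to work moves locally, and its sensors report on places other than the one it occupies. Gong and Zhang (2025) model this as a multi-armed bandit with two graphs on a common set of $n$ nodes. A constraint graph $G_c$ specifies the permitted moves, and a feedback graph $G_r$ specifies which rewards are seen from each node. Their regret bounds involve the independence number $\alpha$ and the clique-partition number $\chi$ of $G_r$. They also emphasize storage: their methods keep $O(n)$ numbers, whereas generic reinforcement learning keeps $O(n^2)$.

This raises the question of how much storage is actually needed. The two extreme feedback graphs are understood. Without side-observations, a constant number of words suffices (Liau et al. 2018). With full information, a learner with $M$ bits has regret $\Omega(\sqrt{nT/M})$ for large $T$ (Shamir 2014; Srinivas et al. 2022), so the optimal rate needs nearly $n$ bits. Side-observations therefore help only an agent that has room to accumulate them.

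These facts suggest an answer for every graph. To improve on the bandit rate $\sqrt{nT}$, the agent should follow $n/\alpha$ nodes at a time, so $n/\alpha$ bits should be necessary and sufficient. We show that this is correct when $\alpha\le\sqrt n$, up to logarithmic factors, and wrong in general. Memory has a second use. The agent must know which promising nodes have no promising neighbor, because these can be examined cheaply only by visiting them. On a random graph, recomputing this information as needed costs too much regret.

**Contributions.** Both graphs are known, and memory means the number of bits carried from one round to the next. In this summary, observation probabilities are bounded below by a constant and $T\ge n^3$.

We give an algorithm that has regret $\tilde O(\sqrt{\alpha T})$ and uses $\tilde O(\alpha+n/\alpha)$ bits, on every directed feedback graph with self-loops (Theorem 3.1). Together with known lower bounds, it determines the minimax regret $\tilde\Theta(\sqrt{(\alpha+n/M)T})$ whenever $M$ exceeds $\alpha$ by a polylogarithmic factor. When $\chi=O(\alpha)$, the same formula holds down to polylogarithmic memory (Corollary 3.1).

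Our main contribution is a lower bound showing that the memory threshold $\alpha$ is real (Theorem 3.3). For a random feedback graph of average degree $d$, with $d$ and $n/(dM)$ at least polylogarithmic, every $M$-bit learner has worst-case regret

$$\tilde\Omega\Big(\sqrt{\alpha T}\cdot\min\big\{d,\sqrt{\alpha/M}\big\}^{1/6}\Big).$$

This determines the exponent of the space complexity at every polynomial density (Corollary 3.2). With $\alpha=n^{a+o(1)}$, $0<a<1$ and a polynomial horizon, the exponent is $\max\{a,1-a\}$. It is never below $1/2$, and for $a>1/2$ it increases as the graph becomes sparser.

Consequently, two graphs can have the same size, degree and unrestricted minimax regret, up to logarithmic factors, and polynomially different memory requirements. To our knowledge, this is the first memory lower bound for feedback graphs that is not inherited from the full-information problem.

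### Related Work

Mannor and Shamir (2011) introduced feedback graphs. The rate $\tilde\Theta(\sqrt{\alpha T})$ for long horizons is due to them and to Alon et al. (2017), and Kocák and Carpentier (2023) treat short horizons. Zhang, Johansson, and Li (2022) study bandits with local moves. Dann et al. (2020) study side-observations in episodic reinforcement learning. Gong and Zhang (2025) combine local moves with probabilistic side-observations. None of these works imposes a memory budget.

For full information, Shamir (2014) proves the $\sqrt{nT/M}$ lower bound for learners that extract $M$ bits from each round. Srinivas et al. (2022) prove the corresponding space bound for the experts problem, and Peng and Rubinstein (2023) match it against oblivious adversaries. These bounds apply to every feedback graph, so they cannot distinguish one graph from another. Work on streaming bandits limits the number of stored arms and the number of passes (Agarwal, Khanna, and Patil 2022; He, Ye, and Zhang 2024). Huang et al. (2026) limit bits and batches simultaneously. Our learner may revisit nodes and adapt as often as it likes.

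We use several earlier ideas. Covering the surviving arms by a random sample appears in Cohen, Hazan, and Koren (2016), and repeated sampling and pruning is standard in streaming algorithms (Kumar et al. 2013). Cutting a computation into segments and taking a union bound over initial memory states is the method of Borodin and Cook (1982). Hiding a property behind priors with matching moments goes back to Lepski, Nemirovski, and Spokoiny (1999). Wu and Yang (2019) use it to hide an atom at zero, as we do.

## 2 Problem Formulation

Let $V$ have $n\ge2$ nodes. The constraint graph $G_c=(V,E_c)$ is connected and has diameter $D$. The feedback graph $G_r=(V,E_r)$ may be directed. Both graphs have a self-loop at every node. Each node $u$ has an unknown reward distribution on $[0,1]$ with mean $\mu_u$, and all rewards are independent.

In round $t$ the agent moves to a node $a_t$ with $(a_{t-1},a_t)\in E_c$. For each $(a_t,u)\in E_r$, it observes the current reward of $u$ independently with probability $p_{a_tu}\ge p_*>0$. With $\mu^*=\max_u\mu_u$, the regret is

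$$\mathcal R(T)=\mathbb E\Big[\sum_{t=1}^T(\mu^*-\mu_{a_t})\Big].$$

We call $\mu^*-\mu_u$ the gap of $u$.

An **$M$-bit learner** carries a state $\sigma_t\in\{0,1\}^M$. Its action is a function of $\sigma_t$, and its next state is a function of $\sigma_t$ and the observations of round $t$. Both functions may also depend on $t$, $T$, the graphs, the observation probabilities, and a random string independent of the rewards. Computation within a round is unrestricted. We write $\mathcal R_M^*(T)$ for the infimum over $M$-bit learners of the worst-case regret over reward distributions. The lower bounds allow the random string to be reread for free. Our algorithm needs only fresh randomness.

A set is independent if no edge of $E_r$ joins two distinct nodes of it, and $\alpha$ is the largest size of such a set. The number $\chi$ is the least number of parts in a partition of $V$ into sets of independence number one. For undirected graphs these sets are cliques. A set $P$ **dominates** $u$ if $(v,u)\in E_r$ for some $v\in P$. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides powers of $\log(nT)$.

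## 3 Methods

**Scanning with pivots.** An elimination algorithm usually stores its surviving nodes. Ours stores only a few good nodes that dominate the survivors. We call these nodes pivots, and we find them by sampling.

**Lemma 3.1.** *Let $S$ be a nonempty set of nodes with independence number at most $\alpha'$. Then $12\alpha'$ independent uniform draws from $S$ leave at most $|S|/2$ nodes of $S$ undominated in expectation.*

The algorithm receives a partition $V_1,\dots,V_J$ of $V$, a batch size $b$, and integers $\alpha_j\le|V_j|$ that bound the independence numbers of the parts. Set

$$K=\lceil\log_2T\rceil,\quad r=\lceil\log_2(nT(K+1)^2)\rceil,\quad \lambda=\ln(3nTr(K+1)^2),\quad \eta_\ell=2^{-\ell}/r .$$

For a list $P\subseteq V_j$, the routine $\mathrm{Scan}(P,\eta)$ works as follows. Assign each node of $V_j$ dominated by $P$ to the first pivot that dominates it. Walk to each pivot along a shortest path of $G_c$, and process its nodes in batches of at most $b$. For each batch, put $m=\lceil\lambda/\eta^2\rceil$ and stay for $\lceil8m/p_*\rceil$ rounds. Round every observed reward to a bit with the same mean. For each node $u$ of the batch, report the average $\hat\mu_u$ of its first $m$ observations, or $0$ if there are fewer. Then forget the batch.

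**Memory-bounded algorithm.** Algorithm 1 maintains an estimate $\beta_k$ of $\mu^*$. In each part it builds successively better lists of pivots, using each list to find the next.

---

**Algorithm 1: Pivot-GG**

Set $\beta_0=0$. For each phase $k=0,\dots,K$:

1. For each part $j=1,\dots,J$:
   - For each level $\ell=0,\dots,k$, set $P_\ell=\emptyset$ and make passes $i=1,\dots,r$:
     - If $\ell=0$, every node of $V_j$ qualifies. Otherwise run $\mathrm{Scan}(P_{\ell-1},\eta_\ell)$, and let a reported node $u$ qualify if $\hat\mu_u\ge\beta_k-2^{-\ell}-2(r+1-i)\eta_\ell$.
     - Let $S_i$ be the set of qualifying nodes not dominated by $P_\ell$. If it is nonempty, add $12\alpha_j$ independent uniform draws from $S_i$ to $P_\ell$ at the end of the pass.
   - Run $\mathrm{Scan}(P_k,\eta_{k+1})$.
2. Let $\beta_{k+1}$ be the largest estimate reported by these last $J$ scans, or $0$ if there is none.

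Stop at round $T$. If the phases end earlier, stay in place.

---

The set $S_i$ is never stored, because the draws can be made by reservoir sampling as nodes are reported. Only two lists of pivots are kept at any time.

**Theorem 3.1.** *Let $A=\sum_j\alpha_j$. Algorithm 1 uses $\tilde O(b+\max_j\alpha_j)$ bits and has regret*

$$\mathcal R(T)=\tilde O\Big(\sqrt{(A+n/b)\,T/p_*}+AD\Big).$$

With one part and $b=\lceil n/\alpha\rceil$, this gives regret $\tilde O(\sqrt{\alpha T/p_*}+\alpha D)$ using $\tilde O(\alpha+n/\alpha)$ bits. With a clique partition, it gives $A=\chi$ using $\tilde O(b)$ bits. Unlike the graph-agnostic algorithm of Gong and Zhang (2025), Algorithm 1 needs to know the feedback graph and $p_*$.

**A lower bound for every graph.** The next statement combines the bounds of Mannor and Shamir (2011) and Shamir (2014). Appendix B gives a short proof in our model.

**Theorem 3.2.** *For all graphs and observation probabilities, all $M\ge1$ and all $T\ge\max\{\alpha^3,n\}$,*

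$$\mathcal R_M^*(T)\ge\tfrac1{64}\max\big\{\sqrt{\alpha T},\sqrt{nT/M}\big\}.$$

**Corollary 3.1.** *Suppose that $p_*$ is bounded below by a constant and $T\ge n^3$. There is an absolute constant $c_1$ such that*

$$\mathcal R_M^*(T)=\tilde\Theta\big(\sqrt{(\alpha+n/M)T}\big)$$

*for every feedback graph when $M\ge c_1\alpha\log^{c_1}(nT)$, and for every graph with $\chi=O(\alpha)$ when $M\ge c_1\log^{c_1}(nT)$.*

**A lower bound for random graphs.** The requirement that $M$ exceed $\alpha$ cannot be removed. Let $L=\lceil\log_2n\rceil$, and let $G(n,d/n)$ be the undirected Erdős–Rényi graph with self-loops added.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $L^3\le d\le n/L^3$ and $G_r\sim G(n,d/n)$. With probability $1-o(1)$ as $n\to\infty$, we have $n/(2d)\le\alpha\le3Ln/d$, and*

$$\mathcal R_M^*(T)\ \ge\ \frac{c}{L^2}\,\sqrt{\alpha T}\cdot\min\Big\{d,\sqrt{\frac{n}{dM}}\Big\}^{1/6}$$

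*for all $T\ge n$, all $1\le M\le n/(dL^3)$, all constraint graphs and all observation probabilities.*

The hard instance contains about $\alpha$ *hidden* nodes. These are good nodes whose neighbors are all worse, and they are mixed among many other good nodes. One hidden node is slightly better than the rest. Observing it from a neighbor is costly, so the learner must find and visit a large fraction of the hidden nodes. We show that one segment of play finds few of them, whatever $M$ bits it starts from.

There is an obstacle to this plan. From a node $u$, the learner sees all neighbors of $u$ at once and can average their rewards using almost no memory. This could quickly expose $u$. We prevent it by matching $L$ moments of the distributions from which the neighbors' means are drawn. A neighbor then reveals almost nothing until it has been observed many times.

**Corollary 3.2.** *Fix $0<a<1$ and let $G_r\sim G(n,n^{-a})$. Suppose that $n^3\le T\le n^{O(1)}$ and that $p_*$ is bounded below by a constant. With probability $1-o(1)$, we have $\alpha=n^{a+o(1)}$, and the following hold for every constraint graph.*

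1. *Some learner with $n^{\max\{a,1-a\}+o(1)}$ bits has regret $\tilde O(\sqrt{\alpha T})$.*
2. *For every fixed $\delta>0$ there is $\delta'>0$ such that every learner with at most $n^{\max\{a,1-a\}-\delta}$ bits has worst-case regret at least $n^{\delta'}\sqrt{\alpha T}$.*

## 4 Examples

The assumptions of Corollary 3.1 apply throughout this section.

**Perfect and geometric graphs.** Perfect graphs satisfy $\chi=\alpha$. They include stars, trees and disjoint unions of cliques.

Next, suppose that a robot in the plane observes every location within a fixed radius. The sensing discs around a maximal independent set cover all nodes, and each disc splits into six sectors that are cliques. Hence $\chi\le6\alpha$. For both families, Corollary 3.1 gives the whole memory–regret trade-off above polylogarithmic memory, and near-optimal regret takes $\tilde\Theta(n/\alpha)$ bits.

**Cliques versus random graphs.** Take $d=n^{1/10}$ and a polynomial horizon. A disjoint union of $d$-cliques and the graph $G(n,d/n)$ both have degree about $d$ and independence number $n^{9/10+o(1)}$. Their unrestricted minimax regrets agree up to logarithmic factors. Near-optimal regret takes $n^{1/10+o(1)}$ bits on the first graph and $n^{9/10+o(1)}$ bits on the second.

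**What remains open.** Our results locate the memory threshold for random graphs, but do not determine the exact regret below it. In particular, we do not claim that the exponent $1/6$ is optimal. We also do not characterize the threshold of each individual graph, and our lower bounds do not track the dependence on $p_*$.

## Appendix A: Analysis of the Algorithm

**Proof of Lemma 3.1.** Let $S'$ consist of the nodes of $S$ with fewer than $|S|/(8\alpha')$ in-neighbors in $S$, counting self-loops. In the undirected graph underlying $G_r[S']$, the average size of a closed neighborhood is at most $|S|/(4\alpha')$. Turán's theorem gives an independent set of size at least $4\alpha'|S'|/|S|$, so $|S'|\le|S|/4$. Each node of $S\setminus S'$ remains undominated with probability at most $e^{-12/8}<1/4$. ∎

**Proof of Theorem 3.1.** The algorithm stores two lists of at most $12r\max_j\alpha_j$ pivots, the current reservoirs, two counters for each node of a batch, and a constant number of other quantities. Each item takes $O(\log(nT))$ bits. This proves the memory bound.

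For the regret analysis, let all phases run to completion, even beyond round $T$. Fix an optimal node $u^*$.

*Accuracy.* Each part is scanned at most $r(K+1)^2$ times, so at most $nr(K+1)^2$ estimates are reported. In a scan with parameter $\eta$, a node receives fewer than $m$ observations with probability at most $e^{-3m}$, by a Chernoff bound. The average of its first $m$ observations has error above $\eta$ with probability at most $2e^{-2\lambda}$, by Hoeffding's inequality. Thus all estimates are accurate except with probability at most $1/T$.

*Domination.* Fix a phase and a level in the part containing $u^*$. Let $S_i'$ be the nodes of $S_i$ left undominated after pass $i$. All passes report the same nodes, and the threshold increases by $2\eta_\ell$ from one pass to the next. When the estimates are accurate, a node that qualifies in pass $i+1$ therefore also qualified in pass $i$. Hence $S_{i+1}\subseteq S_i'$. At level zero this inclusion always holds.

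Let $\mathcal A_i$ be the event that the estimates in the first $i$ passes are accurate. The sampling randomness in a pass is independent of its estimates. Lemma 3.1 therefore gives

$$\mathbb E\big[|S'_{i+1}|\mathbf 1_{\mathcal A_{i+1}}\big]\le\tfrac12\mathbb E\big[|S'_i|\mathbf 1_{\mathcal A_i}\big].$$

It follows that $\mathbb P(S_r'\ne\emptyset,\ \mathcal A_r)\le n2^{-r}$. There are at most $(K+1)^2$ pairs of a phase and a level. Thus, with probability at least $1-2/T$, all estimates are accurate and every set $S_r'$ in the part containing $u^*$ is empty. The complementary event contributes at most $2$ to the regret, and we now exclude it.

*Quality of the pivots.* We prove by induction that $|\beta_k-\mu^*|\le2^{-k}$. This holds for $k=0$. Assume it for phase $k$.

In the part containing $u^*$, the list $P_0$ dominates $u^*$. If $P_{\ell-1}$ dominates $u^*$ and $\ell\le k$, then in every pass

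$$\hat\mu_{u^*}\ge\beta_k-2^{-k}-\eta_\ell\ge\beta_k-2^{-\ell}-2\eta_\ell .$$

Thus $u^*$ qualifies in the last pass, and $P_\ell$ dominates it. The final scan reports $u^*$, so $|\beta_{k+1}-\mu^*|\le\eta_{k+1}\le2^{-k-1}$. This completes the induction.

In any part, a node that qualifies at level $\ell\ge1$ has mean at least

$$\beta_k-2^{-\ell}-(2r+1)\eta_\ell\ge\mu^*-5\cdot2^{-\ell}.$$

Hence every level-$\ell$ pivot has gap at most $5\cdot2^{-\ell}$. This is also true for $\ell=0$.

*Regret.* The final scan of $u^*$ in phase $K$ takes at least $4^K\ge T$ rounds, so the phases cover the horizon. A scan in $V_j$ has at most $12r\alpha_j+|V_j|/b$ batches. Level-$\ell$ pivots are always used with parameter $\eta_{\ell+1}$. The total time spent staying at such pivots is therefore

$$T_\ell=\tilde O\big((A+n/b)4^\ell/p_*\big).$$

Their contribution to the regret is at most

$$5\cdot2^{-\ell}\min\{T,T_\ell\}\le5\sqrt{TT_\ell4^{-\ell}}=\tilde O\Big(\sqrt{(A+n/b)T/p_*}\Big).$$

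Sum this over the $K+1$ levels. Finally, each scan in $V_j$ makes at most $12r\alpha_j$ trips of length at most $D$, so travel contributes $\tilde O(AD)$. ∎

## Appendix B: The Bound for Every Graph

In Appendices B and C we allow arbitrary moves and set every observation probability to one. A learner in this model can simulate a learner in the original model with the same memory. All rewards are Bernoulli.

**Proof of Theorem 3.2.** For the memory bound, show the learner all rewards. Under $\mathbb P_0$ all means are $1/2$. Under $\mathbb P_j$, the mean of node $j$ is raised by $\epsilon=\frac18\sqrt{n/(MT)}$.

Condition on the random string and the past states. Write the current reward vector as $Z\in\{-1,1\}^n$, let $\sigma'$ be the next state, and put $z_j=\mathbb E_0[Z_j\mid\sigma']$. The likelihood ratio of $\sigma'$ under $\mathbb P_j$ and $\mathbb P_0$ is $1+2\epsilon z_j$. Since $\mathbb E_0z_j=0$, the conditional divergence from $\mathbb P_0$ to $\mathbb P_j$ is at most $4\epsilon^2\mathbb E_0z_j^2$. Pinsker's inequality and the independence of the coordinates give

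$$\sum_j\mathbb E_0z_j^2\le2\sum_jI(Z_j;\sigma')\le2H(\sigma')\le2M.$$

By the chain rule, the divergence between the laws of the state sequences is at most $8\epsilon^2MT/n=1/8$ on average over $j$. Another application of Pinsker's inequality shows that, on average, node $j$ is played at most $T/n+T/4\le3T/4$ times under $\mathbb P_j$. Some instance therefore has regret at least $\epsilon T/4$.

For the other bound, let $X$ be a maximum independent set, or any two nodes if $\alpha=1$. Under $\mathbb P_0$, means are $1/2$ on $X$ and zero elsewhere. Under $\mathbb P_j$, raise the mean of $j\in X$ by $\epsilon=\frac18\sqrt{|X|/T}$.

Suppose that regret is always at most $\epsilon T/8$. Under $\mathbb P_0$, at most $\epsilon T/4$ rounds are then spent outside $X$ in expectation. The expected total number of observations of nodes in $X$ is at most $2T$. For $\alpha=1$ this is immediate, and otherwise it follows from $T+\alpha\epsilon T/4\le2T$. Each observation of $j$ contributes at most $4\epsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, so the average divergence is at most $1/8$. As above, some instance has regret at least $\epsilon T/4$, a contradiction. ∎

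## Appendix C: The Bound for Random Graphs

Throughout, $n$ is sufficiently large and $\alpha_0=n/d$. We write $N(u)$ for the neighbors of $u$ other than itself, $N[u]=N(u)\cup\{u\}$, and $N[W]=\bigcup_{u\in W}N[u]$. The word "neighbor" excludes the node itself.

We use the following Chernoff bound. If $Z$ is a sum of independent Bernoulli variables and $z\ge6\mathbb EZ$, then

$$\mathbb P(Z\ge z)\le2^{-z}.\tag{1}$$

### C.1 Properties of the graph

Let $e(X,Y)$ count the pairs $(x,y)\in X\times Y$ with $y\in N[x]$.

**Lemma C.1.** *With probability $1-o(1)$, the following hold.*

- *(G1) Every node satisfies $|N[u]|\le2d$, and $\alpha_0/2\le\alpha\le3L\alpha_0$.*
- *(G2) For all sets $X,Y$, we have $e(X,Y)\le12|X||Y|/\alpha_0+7L(|X|+|Y|)$.*
- *(G3) For each integer $52L\le\tau\le d$ and each $W$ with $|W|\le\tau\alpha_0/(48d)$, at most $2|W|$ nodes have $\tau$ or more neighbors in $N[W]$.*

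*Proof.* The degree bound follows from a Chernoff bound because $d\ge L^3$. It implies $\alpha\ge n/(2d)$. The expected number of independent sets of size $s=\lceil2L\alpha_0\rceil+1$ is at most $(ne^{-(s-1)/(2\alpha_0)})^s=o(1)$. This proves (G1).

For nonempty $X,Y$, let $Z$ count the non-loop edges with one endpoint in $X$ and the other in $Y$. By (1),

$$Z<6|X||Y|/\alpha_0+3L(|X|+|Y|)$$

except with probability $n^{-3(|X|+|Y|)}$. A union bound and the inequality $e(X,Y)\le2Z+|X|$ prove (G2).

Suppose that (G1) and (G2) hold but (G3) fails for $\tau$ and $W$, and let $s=|W|\ge1$. There is then a set $F$ of $s$ nodes outside $W$, each with at least $\tau$ neighbors in $N[W]$. Since $s\le\alpha_0$, (G2) gives $e(F,W)\le26Ls\le\tau s/2$. Hence at least $\tau s/4$ edges join $F$ to $N[W]\setminus W$.

To bound the probability of this event for fixed $\tau,W,F$, expose the edges incident to $W$. We may assume $|N[W]|\le2ds$. The edges from $F$ to $N[W]\setminus W$ are still unexposed, and their expected number is at most $2ds^2/\alpha_0\le\tau s/24$. By (1), the probability is at most $2^{-\tau s/4}\le n^{-13s}$. Summing over $\tau$, $s$ and at most $n^{2s}$ choices of $W,F$ proves (G3). ∎

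Fix a graph with these properties, together with $M$ and $T$ as in Theorem 3.3. Define

$$\tau=\max\Big\{52L,\big\lceil d\sqrt{150M/\alpha_0}\big\rceil\Big\},\qquad C=\frac d\tau,\qquad k=\Big\lfloor\frac{\alpha_0}{96C}\Big\rfloor,$$

$$h=\Big\lceil\frac{6000\sqrt L\,T}{C\alpha_0}\Big\rceil,\qquad m=26Lh,\qquad \Delta=\frac1{2L^2\sqrt m},\qquad \pi=\frac{4\sqrt L}{C}.$$

The assumptions of the theorem imply

$$C\ge L,\qquad C\ge\frac{\min\{d,\sqrt{\alpha_0/M}\}}{52L},\qquad C^2\le\frac{\alpha_0}{150M}.\tag{2}$$

In particular, $\tau\le d$ and $k\ge\alpha_0/(192C)$. Since $T\ge n\ge C\alpha_0$, we also have

$$M+2\le\pi k,\qquad h\le\frac{6001\sqrt L\,T}{C\alpha_0}\le\frac T2.\tag{3}$$

### C.2 The random instance

Let $B+L$ be binomial with parameters $2L$ and $1/2$. Define $\nu_{\rm ev}$ and $\nu_{\rm od}$ as the laws of $\Delta B^2$ conditional on $B$ being even and odd, respectively. Both are supported on $[0,1/(2\sqrt m)]$, and they have three further properties.

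- The law $\nu_{\rm od}$ is supported on $[\Delta,\infty)$.
- We have $\nu_{\rm ev}(\{0\})=2\binom{2L}{L}4^{-L}\ge1/\sqrt L$.
- Their moments of orders $0,\dots,L-1$ agree. Indeed, each parity has probability $1/2$, and $\mathbb E[(-1)^Bf(B)]=0$ for every polynomial $f$ of degree below $2L$.

Make each node a *seed* independently with probability $q=1/(4d)$. Given the seeds, each node $v$ has one of three types and independently receives a value $\theta_v$.

| Type | Condition | Law of $\theta_v$ |
|---|---|---|
| blocked | some neighbor is a seed | $\nu_{\rm od}$ |
| hidden | $v$ is a seed and no neighbor is | point mass $\delta_0$ |
| free | $N[v]$ contains no seed | $\nu_{\rm fr}=(1-1/\tau)\nu_{\rm od}+\nu_{\rm ev}/\tau$ |

The mean reward of $v$ is $1/2-\theta_v$. Let $I_u$ indicate that $u$ is hidden. By (G1),

$$\mathbb E\sum_uI_u\ge nq(1-2dq)=\alpha_0/8.\tag{4}$$

We will use the following inequalities between measures:

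$$\nu_{\rm od}\le(1-1/\tau)^{-1}\nu_{\rm fr},\qquad \delta_0\le\tau\sqrt L\,\nu_{\rm fr}.\tag{5}$$

Let $F_{\rm od},F_{\rm ev},F_{\rm fr}$ be the laws of $m$ rewards of one node when its value $\theta$ is drawn from the corresponding measure. Call a string $y\in\{0,1\}^m$ *typical* if

$$F_{\rm od}(y)\le(1+1/n)F_{\rm fr}(y).$$

**Lemma C.2.** *For a node of any type, a string of $m$ rewards is atypical with probability at most $n^{-2}$.*

*Proof.* Put $z_i=1-2y_i$. Given $\theta$, the probability of $y$ is

$$2^{-m}\prod_{i=1}^m(1+2\theta z_i)=2^{-m}\sum_{X\subseteq[m]}(2\theta)^{|X|}\prod_{i\in X}z_i .$$

The expectations of $(2\theta)^s$ under $\nu_{\rm od}$ and $\nu_{\rm ev}$ agree for $s<L$. For every $s$ they differ by at most $m^{-s/2}$. Cauchy–Schwarz and Parseval's identity give

$$\|F_{\rm od}-F_{\rm ev}\|_1^2\le\sum_{s\ge L}\binom ms m^{-s}\le\frac2{L!}.$$

For an atypical $y$, we have $F_{\rm od}(y)\le(n+1)(F_{\rm od}(y)-F_{\rm fr}(y))$. Since $F_{\rm od}-F_{\rm fr}=(F_{\rm od}-F_{\rm ev})/\tau$, the atypical strings have $F_{\rm od}$-mass at most $(n+1)\sqrt{2/L!}/\tau$. Their $F_{\rm fr}$-mass is no larger. By (5), their probability at a hidden node is at most $(n+1)\sqrt{2L/L!}$. All these quantities are below $n^{-2}$, because $L!$ grows faster than every power of $n$. ∎

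### C.3 One segment of play

Fix the learner's random string, and divide time into segments of at most $kh$ rounds. In each segment, give every node a fresh tape of rewards. Its $i$-th observation in the segment reads the $i$-th entry of the tape. This does not change the law of the interaction.

Fix a segment and an initial state $\sigma\in\{0,1\}^M$, and run the learner from that state. Because $\sigma$ is fixed, it carries no information about the instance. Let $n_u$ be the number of plays of $u$ in this run, and define

$$Z(\sigma)=\sum_uI_u\min\{n_u/h,1\}.$$

We follow the run from the viewpoint of an observer who is given more information than the learner.

1. At the start, the observer sees the first $m$ entries $y_v$ of every tape.
2. Just before entry $m+1$ of the tape of $v$ is read, $v$ is *opened*. The observer learns $\theta_v$ and sees all later entries that are read. Nodes are opened one at a time.
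3. As soon as a node $u$ has $\tau$ opened neighbors, and before another node is opened, $u$ is *flagged*. The observer learns $I_u$. Simultaneous flags are processed one at a time.
4. At the end, the observer learns the remaining indicators $I_u$, one at a time.

**Lemma C.3.** *At most $4k$ nodes are flagged.*

*Proof.* Let $W_1=\{w:n_w\ge h\}$, so $|W_1|\le k$. Let $O$ consist of the opened nodes outside $N[W_1]$. Put $x_w=n_w/h$ for $w\notin W_1$, and $x_w=0$ otherwise. Then $x_w\in[0,1]$ and $\sum_wx_w\le k$.

Each $v\in O$ satisfies $\sum_{w\in N[v]}x_w>m/h=26L$. Apply (G2) to $O$ and a random set containing each $w$ with probability $x_w$. Taking expectations and using $k\le\alpha_0$ gives

$$26L|O|\le\sum_wx_w|N[w]\cap O|\le12|O|+7L(k+|O|).$$

Thus $|O|\le k$. Every opened node lies in $N[W]$, where $W=W_1\cup O$ and

$$|W|\le2k\le\tau\alpha_0/(48d).$$

The claim follows from (G3). ∎

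**Lemma C.4.** *Suppose that all strings $y_v$ are typical. Immediately before any indicator $I_u$ is revealed, its conditional probability of being one, given the observer's information, is at most $\pi$.*

*Proof.* At this moment $u$ has at most $\tau$ opened neighbors. Each choice of what to reveal is determined by earlier information. Thus the posterior weight of a seed set is proportional to the product of three terms: its prior probability, the indicator that it agrees with the revealed values $I_{u'}$, and $\prod_vf_v(\text{type of }v)$. Here $f_v$ is the likelihood of the data seen at $v$.

Consider a seed set in which $u$ is hidden, and delete the seed $u$. This map is injective. No neighbor of $u$ was a seed, so the deletion changes no $I_{u'}$ with $u'\ne u$. The node $u$ becomes free. Each of its neighbors either remains blocked or becomes free, and all other types are unchanged.

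We compare the weight before deletion with the weight afterwards.

- The prior contributes a factor $q/(1-q)\le1/(3d)$.
- The node $u$ contributes at most $\tau\sqrt L$, by (5).
- Each opened neighbor contributes at most $(1-1/\tau)^{-1}$, by (5).
- Each unopened neighbor contributes at most $1+1/n$, by typicality.

The original weight is therefore at most

$$\frac{\tau\sqrt L}{3d}(1-1/\tau)^{-\tau}(1+1/n)^n\le\frac{4e\sqrt L}{3C}\le\pi$$

times the new weight. Summing over the original seed sets proves the lemma. ∎

**Lemma C.5.** *Let $N_u$ be the number of plays of $u$ over the entire horizon. Every $M$-bit learner satisfies*

$$\mathbb E\sum_uI_u\mathbf 1\{N_u>h\}\le\alpha_0/64 .$$

*Proof.* First consider the run from a fixed state $\sigma$. Give $u$ weight $\gamma_u=1$ if it is flagged, and weight $\gamma_u=\min\{n_u/h,1\}$ otherwise. The observer knows $\gamma_u$ before learning $I_u$. Moreover,

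$$Z(\sigma)\le\sum_u\gamma_uI_u,\qquad \sum_u\gamma_u\le4k+k=5k,$$

where the second inequality uses Lemma C.3.

Let $\mathcal G$ be the event that all strings $y_v$ are typical. It is determined at the start and does not depend on $\sigma$. On $\mathcal G$, Lemma C.4 shows that the conditional expectation of $e^{\gamma_uI_u}$ is at most

$$1+\pi(e^{\gamma_u}-1)\le e^{2\pi\gamma_u}.$$

The successive products of the factors $e^{\gamma_u(I_u-2\pi)}$ therefore form a supermartingale on $\mathcal G$. Hence

$$\mathbb E\big[e^{Z(\sigma)}\mathbf 1_{\mathcal G}\big]\le e^{10\pi k}.$$

The actual initial state may depend on the instance, but it is one of $2^M$ states. By Jensen's inequality,

$$\mathbb E\Big[\max_\sigma Z(\sigma)\mathbf 1_{\mathcal G}\Big]\le\ln\sum_\sigma\mathbb E\,e^{Z(\sigma)\mathbf 1_{\mathcal G}}\le M+1+10\pi k.$$

Lemma C.2 gives $\mathbb P(\mathcal G^c)\le1/n$, and $Z(\sigma)\le n$ always. By (3), the actual value of $Z$ in a segment has expectation at most

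$$M+2+10\pi k\le11\pi k.$$

The indicator $\mathbf 1\{N_u>h\}$ is at most the sum of $\min\{n_u/h,1\}$ over all segments. There are at most $T/(kh)+1$ segments, so

$$\mathbb E\sum_uI_u\mathbf 1\{N_u>h\}\le\frac{11\pi T}{h}+11\pi k\le\frac{\alpha_0}{128}+\frac{\alpha_0}{128}.$$

The last step uses the definition of $h$ for the first term and $C\ge L$ for the second. The bound holds for every random string, so it also holds on average. ∎

### C.4 Proof of Theorem 3.3

Set

$$\epsilon=\Big(\frac{\alpha_0\Delta}{3072\,LT}\Big)^{1/3},\qquad g=\Big\lfloor\frac1{64\epsilon^2}\Big\rfloor .$$

Substituting the definition of $\Delta$ gives

$$\epsilon^6=\frac{\alpha_0^2}{104\cdot3072^2\,L^7T^2h}.\tag{6}$$

By (3), we have $(\epsilon^2h)^3=O(L^{-6}C^{-2})$. Thus $h\le g$ and $g\ge1/(128\epsilon^2)$.

Suppose that an $M$-bit learner has regret at most $\epsilon T/8$ on every instance. Draw the instance of Section C.2, and let $\mathbb P_0$ be the law of the interaction conditional on that instance. For a hidden node $u$, let $\mathbb P_u$ be the law when its mean is raised to $1/2+\epsilon$. Let $O_u$ count the plays of nodes in $N(u)$, and define

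$$\mathcal E_u=\{N_u\le h,\ O_u\le g\}.$$

Under $\mathbb P_u$, every other node has gap at least $\epsilon$. Since $h\le T/2$, the regret assumption gives $\mathbb P_u(\mathcal E_u)\le1/4$.

Whether $\mathcal E_u$ occurs is determined by the random string, the rewards of the other nodes, and the first $h+g$ observed rewards of $u$. Indeed, the event fails as soon as another observation of $u$ is needed. Pinsker's inequality yields

$$|\mathbb P_0(\mathcal E_u)-\mathbb P_u(\mathcal E_u)|\le\sqrt{2\epsilon^2(h+g)}\le1/4.$$

Thus $\mathbb P_0(\mathcal E_u^c)\ge1/2$ for every hidden node. Averaging over the instance and using (4), we obtain

$$\frac{\alpha_0}{16}\le\mathbb E\sum_uI_u\mathbf 1\{N_u>h\}+\mathbb E\sum_uI_u\mathbf 1\{O_u>g\}.\tag{7}$$

Lemma C.5 bounds the first term by $\alpha_0/64$.

For the second term, each node has at most $1/2$ seed neighbors in expectation. By (1), with probability at least $1-n^{-2}$ no node has more than $3L$ seed neighbors. Fix such an instance. If it has a hidden node, its optimal mean is $1/2$, and every neighbor of a hidden node has gap at least $\Delta$. The regret assumption then gives

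$$\sum_uI_u\,\mathbb E_0O_u\le3L\cdot\frac{\epsilon T}{8\Delta}.$$

This inequality is trivial if there is no hidden node. By Markov's inequality, the second term in (7) is at most

$$\frac{3L\epsilon T}{8\Delta g}+\frac1n\le\frac{48L\epsilon^3T}{\Delta}+\frac1n=\frac{\alpha_0}{64}+\frac1n.$$

This contradicts (7). Therefore $\mathcal R_M^*(T)\ge\epsilon T/8$. Equations (3) and (6) show that

$$\epsilon T=\Omega\big(\sqrt{\alpha_0T}\,C^{1/6}L^{-5/4}\big).$$

Finally, use $\alpha_0\ge\alpha/(3L)$ and the second inequality in (2). The total power of $L$ lost is $5/4+1/2+1/6<2$, which proves the theorem. ∎

## Appendix D: Proofs of the Corollaries

**Proof of Corollary 3.1.** Apply Theorem 3.1 with one part in the first case, and with an optimal clique partition in the second. Choose $b\le n$ as large as the memory permits, so that $n/b=\tilde O(1+n/M)$. In both cases $A=O(\alpha)$. Since $D\le n$ and $T\ge n^3$, we have $\alpha D\le\sqrt{\alpha T}$, so travel is absorbed in the leading term. Theorem 3.2 supplies the matching lower bound. ∎

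**Proof of Corollary 3.2.** Here $d=n^{1-a}$, and (G1) gives $\alpha=n^{a+o(1)}$. The first assertion follows from Theorem 3.1 with one part and $b=\lceil n/\alpha\rceil$.

For the second assertion, suppose first that $a\le1/2$. Theorem 3.2 gives regret at least $n^{\delta/2-o(1)}\sqrt{\alpha T}$. If $a>1/2$, then $M\le n^{a-\delta}\le n/(dL^3)$ for large $n$, and Theorem 3.3 gives regret at least

$$n^{\min\{1-a,\ \delta/2\}/6-o(1)}\sqrt{\alpha T}.$$

In both cases the exponent is bounded below by a positive constant for large $n$. ∎
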